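# An Improper Approximation Scheme for Arbitrarily Oriented Projective Clusters under a Moment Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study projective clusters in $\mathbb R^d$ that are cut out by $k$ slabs with unknown orthonormal normals. The positions and widths of the slabs lie in a fixed range. From samples of a distribution, we compute a nested family of semialgebraic regions, which need not be boxes. For each cluster, some region covers it up to any fixed amount of probability mass and has at most $e^{\varepsilon k+o(k)}$ times its Gaussian measure. For rotated boxes ($k=d$), the same holds for Lebesgue volume.

For fixed $\varepsilon$ the running time is polynomial in $d$. This requires one moment of fixed order, averaged over the axes of the cluster, to be at most $k^{1-\Omega(1)}$. Nothing else is assumed about the data, most of which may be outliers. Without the moment bound we obtain the same guarantee in time $d^{O(\sqrt k)}$. As an application, on data that are subgaussian along the model's axes, we match within $\varepsilon d+o(d)$ the log-likelihood of any fixed-size mixture of suitably regular orthogonal independent component models.

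## 1. ORIENTED PROJECTIVE CLUSTERING

High-dimensional data often contain groups of points that are concentrated in some directions and spread out in others. Procopiuc, Jones, Agarwal and Murali [16] formalized such a *projective cluster* as a set of points lying in $k$ slabs of width $w$, each perpendicular to a coordinate axis. They assume nothing about the distribution of the points within the slabs. Their basic quality measure is the number of points times $\beta^{-k}$. If a product background distribution gives each slab probability $\beta$, this is the amount of data in the cluster divided by its background measure.

Their algorithm, DOC, attains the optimal quality with width $2w$. Its analysis requires that $\beta<1/2$ and that no cluster below the density threshold beat the optimum. They left open the extension to clusters of arbitrary orientation.

Earlier work on unknown orientation is of three kinds. Heuristics such as ORCLUS [1] give no guarantee on their output. Algorithms for independent component analysis learn a rotated cube from uniform samples [5, 14], and some tolerate a small fraction of outliers [10]. These rely on independence of the coordinates, which the points of a projective cluster need not have.

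The third kind is minimum-volume set estimation [17], where the distribution is arbitrary. Here the learner may be *improper*: its output need not have the shape it competes with. Gao, Shan, Srinivas and Vijayaraghavan [6] compete with the best ball within a volume factor $\exp(\tilde O(\sqrt d))$. They also give guarantees against ellipsoids of bounded condition number when outliers are few [7]. However, the smallest ellipsoid around a cube is larger than the cube by a factor $(\pi e/2)^{d/2+o(d)}\approx 2.07^d$. These results therefore lose about as much as doubling the width. Enclosing sets defined by polynomials of higher degree were studied by Lasserre [11], in a setting without outliers.

**Our Contributions.** We give an improper approximation scheme for oriented clusters. The background is the standard Gaussian measure, which is a product measure in every orthonormal basis. For slabs whose positions and widths lie in a fixed range, we prove the following.

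1. Under a bound on one moment of the data along the cluster's axes, polynomial time suffices to cover nearly all of the cluster by a region whose measure is larger by a factor $e^{\varepsilon k+o(k)}$ (Theorem 1). For a rotated cube this replaces $2.07^d$ by $(1+\varepsilon)^d$, the cost of increasing the width by a factor $1+\varepsilon$. The running time does not depend on the fraction of the data in the cluster.
2. For a completely arbitrary distribution, the same guarantee holds in time $d^{O(\sqrt k)}$ (Theorem 2).
3. Under a subgaussian tail condition, the same algorithm nearly matches the likelihood of the best mixture of regular orthogonal independent component models. The data need not come from such a mixture (Theorem 3).

The algorithm returns regions with efficient membership tests. It does not return the axes. The exponents are large and the guarantees are meaningful only for large $k$, so we report no experiments.

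**Certifying volume without finding the axes.** We construct a family of polynomials $G_\theta$ whose upper level sets have provably small Gaussian measure. The family contains a nearly optimal polynomial for every oriented cluster, and $G_\theta(x)$ is a concave quadratic function of $\theta$. This removes the search over rotations. To handle outliers, we build a small subspace of parameters in which each point may choose its own $\theta$.

The ingredients have the following sources. Lemma 1 is a form of the variational bound for diffusion models [19]. Lemma 3 approximates the Föllmer drift; see Lehec [12]. Polynomial approximations of such drifts were used to learn Gaussian mixtures in [2, 8]. The subspace is grown as in greedy low-rank optimization [18], using Nesterov's rounding theorem [13]. Section 4.2 adapts the polynomial filter of [4].

Section 2 gives the definitions, and Section 3 constructs the polynomials. Section 4 presents and analyzes the algorithm. Section 5 contains the application, and Section 6 concludes.

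## 2. DEFINITION OF AN ORIENTED CLUSTER

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\phi$ its density. We write $\gamma_1,\phi_1$ in dimension one. The symbol $\xi$ denotes a standard Gaussian vector or scalar, and $y_+=\max\{y,0\}$. The data are independent samples from an unknown distribution $D$. For a database, $D$ is the uniform distribution on its records. Throughout, $2\le k\le d$ and $L\ge2$.

DEFINITION 1. *An* oriented cluster *with parameters $k,L$ is a set*
$$B=\{x\in\mathbb R^d:\ \langle u_i,x\rangle\in I_i\ \text{ for all } i\},$$
*where the* axes *$u_i$ are at most $k$ orthonormal vectors, and each $I_i\subseteq[-L,L]$ is a closed interval with $\gamma_1(I_i)\ge 1/L$. Its $q$th* axis moment *is*
$$\mu_q(B)=\frac1k\sum_i \mathbb E_{x\sim D}|\langle u_i,x\rangle|^q .$$

We have $\gamma(B)=\prod_i\gamma_1(I_i)$. When each interval has measure $\beta$, the ratio $D(B)/\gamma(B)$ is the quality measure of [16], normalized by the number of points.

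The axis moment involves all of the data, including outliers, but only in the directions $u_i$. It is bounded by a constant if the data have bounded range along these directions, or if $D$ has bounded $q$th moments in every direction.

DEFINITION 2. *A* score *is a function $\sigma:\mathbb R^d\to\mathbb R$ with $\mathbb E_\gamma\, e^{\sigma}\le1$.*

By Markov's inequality, every score satisfies
$$\gamma\{\sigma\ge\ell\}\le e^{-\ell},\qquad \operatorname{vol}\{\sigma+\ln\phi\ge\ell\}\le e^{-\ell}.\tag{1}$$
Our goal is a single score that is nearly $\ln(1/\gamma(B))$ or larger on most of the data in $B$, for all clusters $B$ at once.

DEFINITION 3. *An* $L$-profile *is an $L$-Lipschitz function $g:\mathbb R\to\mathbb R$ with $g\le L$ and $\mathbb E\,e^{g(\xi)}\le1$.*

Running times count operations on real numbers, including roots, exponentials and logarithms. Semidefinite programs and eigenvalue problems need only be solved to constant relative accuracy.

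## 3. POLYNOMIAL SCORES

Fix positive integers $r$ and $T$, and let $t_j=j/T$ for $0\le j<T$. Let $\Theta$ be the vector space of tuples $\theta=(\theta_0,\dots,\theta_{T-1})$ of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $r$, with $\theta_0$ constant. Its dimension is at most $Td(d+1)^r$. For $x\in\mathbb R^d$, put
$$Y_j=t_jx+\sqrt{t_j(1-t_j)}\,\xi,\qquad Z_j=x-\sqrt{t_j/(1-t_j)}\,\xi .$$
With expectations taken over $\xi$, define
$$b_x(\theta)=\frac1T\sum_j\mathbb E\langle\theta_j(Y_j),Z_j\rangle,\qquad H_x(\theta,\theta')=\frac1T\sum_j\mathbb E\langle\theta_j(Y_j),\theta'_j(Y_j)\rangle,$$
$$G_\theta(x)=b_x(\theta)-\tfrac12H_x(\theta,\theta).$$
These are polynomials in $x$ of degree at most $2r$, computable from Gaussian moments. The form $H_x$ is positive definite, since $Y_j$ has full support for $j\ge1$. Because $\mathbb E|Z_j|^2\le|x|^2+Td$, we have
$$-H_x(\theta,\theta)-\tfrac12(|x|^2+Td)\ \le\ G_\theta(x)\ \le\ \tfrac12(|x|^2+Td).\tag{2}$$

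LEMMA 1. *For every $\theta\in\Theta$, the function $G_\theta$ is a score.*

PROOF. Let $X_t$ be a standard Brownian motion in $\mathbb R^d$, put $t_T=1$, and let
$$\Xi=\sum_j\Big(\langle\theta_j(X_{t_j}),X_{t_{j+1}}-X_{t_j}\rangle-\frac1{2T}|\theta_j(X_{t_j})|^2\Big).$$
Integrating out the increments from last to first gives $\mathbb E e^\Xi=1$.

Given $X_1=x$, the point $X_{t_j}$ is distributed as $Y_j$. Given this point as well, the next increment has mean $(x-Y_j)/(T(1-t_j))=Z_j/T$. Hence $\mathbb E[\Xi\mid X_1=x]=G_\theta(x)$. Since $X_1\sim\gamma$, Jensen's inequality finishes the proof. □

The next lemma shows that one space $\Theta$ serves all orientations.

LEMMA 2. *Let the $u_i$ be orthonormal, and let each $p_i=(p_{i,j})_j$ belong to the one-dimensional version of $\Theta$. Define $\theta_j(y)=\sum_i p_{i,j}(\langle u_i,y\rangle)u_i$. Then $\theta\in\Theta$ and, with $z_i=\langle u_i,x\rangle$,*
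$$G_\theta(x)=\sum_iG_{p_i}(z_i),\qquad H_x(\theta,\theta)=\sum_iH_{z_i}(p_i,p_i).$$

PROOF. By orthonormality, $|\theta_j(y)|^2=\sum_ip_{i,j}(\langle u_i,y\rangle)^2$. The pair $(\langle u_i,Y_j\rangle,\langle u_i,Z_j\rangle)$ has the law of the one-dimensional pair $(Y_j,Z_j)$ at the point $z_i$. Both identities follow. □

In one dimension, polynomial scores nearly dominate every profile.

LEMMA 3. *Let $0<\delta<1$. There are integers $a,T\le(L/\delta)^{O(1)}$ with $a\ge L$, and a number $1\le C_0\le\exp((L/\delta)^{O(1)})$, such that the following holds. Let $\Lambda\ge2a$ be an integer, let $r=a\Lambda$, and put*
$$\omega(z)=(|z|/\Lambda)^{2r}\,\mathbf 1[|z|>\Lambda].$$
*For every $L$-profile $g$ there is a one-dimensional $p\in\Theta$ such that, for all $z\in\mathbb R$,*
$$H_z(p,p)\le C_0(1+\omega(z)),\qquad G_p(z)\ge g(z)-(1+z^2)(\delta+C_0\,\omega(z)).$$

PROOF. We first find suitable smooth maps and then replace them by polynomials.

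*Step 1: smooth maps.* Let $\hat g(y)=\mathbb E\,g(y+\delta\xi/(4L))$. Then $|\hat g-g|\le\delta/4$ and $|\hat g'|\le L$. The derivatives of $\hat g$ of orders $2,3,4$ are bounded by $(L/\delta)^{O(1)}$. Define
$$\psi(t,y)=\ln\mathbb E\exp\hat g(y+\sqrt{1-t}\,\xi),\qquad 0\le t\le1 .$$
Then $\psi(1,\cdot)=\hat g$ and $\psi(0,0)\le\delta/4$. With primes denoting derivatives in $y$, the heat equation gives
$$\partial_t\psi=-\tfrac12\psi''-\tfrac12(\psi')^2.\tag{3}$$

Let $[h]$ be the mean of $h$ under the law of $y+\sqrt{1-t}\,\xi$ reweighted by $e^{\hat g}$. Then $\psi'=[\hat g']$ and $[h]'=[h']+[h\hat g']-[h][\hat g']$. So $|\psi'|\le L$, and the derivatives of $\psi$ in $y$ of orders $2,3,4$ are bounded by some $L_1=(L/\delta)^{O(1)}$.

Let $Y(t)=tz+\sqrt{t(1-t)}\,\xi$. For a smooth $h$ with bounded derivatives,
$$\frac d{dt}\mathbb E\,h(t,Y(t))=\mathbb E\big[\partial_th+zh'+(\tfrac12-t)h''\big].\tag{4}$$
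By (3) and (4),
$$J(t):=\frac d{dt}\mathbb E\,\psi(t,Y(t))=\mathbb E\big[z\psi'-t\psi''-\tfrac12(\psi')^2\big].$$
Therefore $\int_0^1J=\hat g(z)-\psi(0,0)\ge g(z)-\delta/2$. Applying (4) to the last integrand, and using (3) to remove time derivatives, gives $|dJ/dt|\le(L/\delta)^{O(1)}(1+z^2)$. For a suitable $T=(L/\delta)^{O(1)}$ we thus have
$$\frac1T\sum_jJ(t_j)\ge g(z)-\tfrac34\delta(1+z^2).\tag{5}$$
Put $h_j=\psi'(t_j,\cdot)$. Gaussian integration by parts gives
$$J(t_j)=\mathbb E\big[h_j(Y_j)Z_j-\tfrac12h_j(Y_j)^2\big].$$
So the left side of (5) is the expression defining $G$, evaluated at the maps $h_j$.

*Step 2: polynomials.* Let $\delta_1=\delta/(8(T+L+2))$. By Jackson's theorem [3], an $L_1$-Lipschitz function on $[-2\Lambda,2\Lambda]$ is uniformly within $O(L_1\Lambda/r)=O(L_1/a)$ of a polynomial of degree at most $r$. Choose $a=(L/\delta)^{O(1)}$ so that this error is at most $\delta_1$ and $a\ge3L/\delta_1$. Let $p_j$ be the resulting approximation of $h_j$.

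On $[-2\Lambda,2\Lambda]$ we have $|p_j|\le2L$. A polynomial of degree $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^r$ outside that interval [3]. Hence $|p_j(y)|\le2L\max\{1,|y|/\Lambda\}^r$ for all $y$. Since $|Y_j|\le|z|+|\xi|/2$ and $r=a\Lambda$,
$$|p_j(Y_j)|\le2L\max\{1,|z|/\Lambda\}^r\,e^{a|\xi|/2}.\tag{6}$$
As $Y_0=0$, we may replace $p_0$ by the constant $p_0(0)$. By (6), $H_z(p,p)\le c_1\max\{1,\omega(z)\}$, where $c_1=8L^2e^{a^2/2}$. We take $C_0=c_1+L+T$, which proves the first claim.

Suppose $|z|\le\Lambda$. Then $|Y_j|>2\Lambda$ implies $|\xi|>2\Lambda$. By (6) and Cauchy–Schwarz,
$$\mathbb E\,(p_j-h_j)^2(Y_j)\le\delta_1^2+9L^2\,\mathbb E\big[e^{a|\xi|};|\xi|>2\Lambda\big]\le\delta_1^2+18L^2e^{a^2-\Lambda^2}\le2\delta_1^2 .$$
Replacing $h_j$ by $p_j$ therefore changes each $J(t_j)$ by at most
$$2\delta_1(|z|+\sqrt T+L+1)\le\tfrac14\delta(1+z^2).$$
With (5), this gives the second claim for $|z|\le\Lambda$.

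Suppose $|z|>\Lambda$. Then $\omega(z)\ge1$, and (2) gives
$$g(z)-G_p(z)\le L+c_1\omega(z)+\tfrac12(z^2+T)\le C_0(1+z^2)\omega(z).\qquad\square$$

## 4. APPROXIMATING AN ORIENTED CLUSTER

Maximizing the average of $G_\theta$ over the data is not enough, because the outliers may determine the maximizer. We instead look for one score that competes with every $G_\theta$ of moderate norm, point by point.

The algorithm has parameters $r,T$, a target level $\tau\ge1$, a norm bound $K\ge3$, and a number of rounds $m\le d$. Put
$$R_0^2=2d+4\tau,\qquad 1/\zeta=R_0^2+Td+\big(r(d+1)(R_0+r)^2\big)^r .$$
We draw a sample $S$ of size $n=\lceil\zeta^{-c}\rceil$, where $c$ is a large absolute constant. We maintain a set $A\subseteq\mathbb R^d$ of small Gaussian measure and the remaining points $W=S\setminus A$. Write
$$\mathbb E_Wh=\frac1n\sum_{x\in W}h(x),$$
and call $|W'|/n$ the *mass* of a subset $W'\subseteq S$.

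Give $\Theta$ the inner product $\langle\theta,\theta'\rangle=\mathbb E_WH_x(\theta,\theta')$, with norm $\|\cdot\|$. For a subspace $V\subseteq\Theta$ of dimension at most $m$, define
$$F_V(x)=\max_{\theta\in V}\Big(G_\theta(x)-\frac{\|\theta\|^2}{2K}\Big).$$
Let $\theta_x$ be the maximizer. The gradient of the objective at $\theta_x$ is the linear functional
$$\rho_x(v)=b_x(v)-H_x(\theta_x,v)-\langle\theta_x,v\rangle/K,$$
which vanishes on $V$. Finally, for an orthonormal basis $(e_l)$ of $V$, let
$$s_V(x)=F_V(x)-\frac m2\ln K-\frac12\sum_lH_x(e_l,e_l).$$
This is a rational function of $x$.

Figure 1 gives the algorithm. If $W$ becomes empty, it goes directly to step 5 with $s_V=0$.

```
ORIENT(r, T, τ, K, m)
1. Draw S;  A = {x : |x| > R0};  W = S \ A.
2. (Only in Section 4.2.) Compute the score s' and call TEST(s').
3. V = {0}.
   repeat m times
       let κ be the maximum of E_W |ρ_x(v)| over ‖v‖ = 1;
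       find a unit vector v with E_W |ρ_x(v)| ≥ κ/2;
       V = V + span(v).
4. Call TEST(s_V).
5. return σ = max{0, s_V, τ·1_A} − ln 4.

TEST(s)
   if, for some ℓ, the set {x ∈ W : s(x) ≥ ℓ}
      has mass at least max{exp(τ − ℓ), ζ} then
       A = A ∪ {s ≥ ℓ};  W = S \ A;  restart at step 2.
```

Figure 1: Algorithm for computing a score.

To implement step 3, identify each $\rho_x$ with a vector of $\Theta$. Then $\kappa^2$ is the maximum of $\|\mathbb E_W\,\epsilon_x\rho_x\|^2$ over signs $\epsilon_x=\pm1$. Nesterov [13] showed that semidefinite programming and random rounding maximize any positive semidefinite quadratic form over sign vectors within a factor $2/\pi$ in expectation. Repetition attains $\kappa^2/4$ with exponentially small failure probability. We then take $v$ in the direction of $\mathbb E_W\,\epsilon_x\rho_x$, or arbitrarily if $\kappa=0$. In TEST, it suffices to try the values $\ell=s(x)$ for $x\in W$.

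### 4.1 Correctness and running time

LEMMA 4. *The function $s_V$ is a score. Moreover, $s_V\le F_V$ and $\mathbb E_W(F_V-s_V)\le m\ln K$.*

PROOF. Draw $\theta\in V$ from the centered Gaussian with covariance $K\cdot I$. Let $H$ be the matrix of $H_x$ in the basis $(e_l)$. Completing the square gives
$$\mathbb E_\theta\,e^{G_\theta(x)}=e^{F_V(x)}\det(I+KH)^{-1/2}.$$
For each eigenvalue $\lambda$ of $H$ we have $\ln(1+K\lambda)\le\ln K+\lambda$. So the right side is at least $e^{s_V(x)}$, and Lemma 1 shows that $s_V$ is a score. The other claims follow from $H_x\succeq0$, $\mathbb E_WH_x(e_l,e_l)=1$ and $K\ge3$. □

LEMMA 5. *Suppose TEST is applied only to scores. Then there are at most $1/\zeta$ restarts, and $\sigma$ is a score. If $s$ passes TEST without a restart, then for every integer $j\ge1$,*
$$\mathbb E_W\,s_+^j\le(\tau+j)^j+\zeta\max_{W}s_+^j .$$

PROOF. Initially $\gamma(A)\le e^{-R_0^2/4}\,\mathbb Ee^{|\xi|^2/4}=2^{d/2}e^{-R_0^2/4}\le e^{-\tau}$. Each restart removes mass at least $\zeta$. By (1), it adds at most $e^{-\ell}$ to $\gamma(A)$, which is at most $e^{-\tau}$ times the mass removed. Thus $\gamma(A)\le2e^{-\tau}$ throughout, and
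$$\mathbb E_\gamma e^\sigma\le\tfrac14\big(1+1+e^\tau\gamma(A)\big)\le1 .$$

If $s$ passes, then $\{x\in W:s(x)\ge\ell\}$ has mass at most $\min\{1,e^{\tau-\ell}\}+\zeta$ for every $\ell$. Integrate this against $j\ell^{j-1}d\ell$ from $0$ to $\max_Ws_+$. The first term contributes at most the $j$th moment of $\tau$ plus a standard exponential variable. By Minkowski's inequality, this moment is at most $(\tau+j)^j$. □

In the next two lemmas, $W$, $V$ and the norm are those of the final pass.

LEMMA 6. *If step 3 succeeds, then every $\theta\in\Theta$ with $\|\theta\|^2\le K$ satisfies*
$$\mathbb E_W(G_\theta-s_V)_+\le\tfrac12+4\sqrt{K(\tau+2)/m}+4\sqrt{K\ln K}+m\ln K .$$

PROOF. We may assume $W\neq\emptyset$. By (2), $s_V\le F_V\le1/\zeta$ on $W$. Lemmas 4 and 5 give $\mathbb E_WF_V\le\tau+2+m\ln K$.

Consider a round that adds the unit vector $v$. Moving from $\theta_x$ along $v$ shows that $F(x)$ increases by at least
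$$\frac{\rho_x(v)^2}{2(H_x(v,v)+1/K)} .$$
By Cauchy–Schwarz, $\mathbb E_WF$ increases by at least $(\mathbb E_W|\rho_x(v)|)^2/4\ge\kappa^2/16$. Since $F$ starts at $0$, some round has
$$\kappa^2\le16\big((\tau+2)/m+\ln K\big).$$

Let $V'$, $\theta_x$ and $\rho_x$ refer to the start of that round. By concavity, and since $\rho_x(\theta_x)=0$,
$$G_\theta(x)-\frac{\|\theta\|^2}{2K}\le F_{V'}(x)+\rho_x(\theta-\theta_x)\le F_V(x)+|\rho_x(\theta)| .$$
Hence $(G_\theta-s_V)_+\le\frac12+|\rho_x(\theta)|+(F_V-s_V)$. Now use $\mathbb E_W|\rho_x(\theta)|\le\kappa\sqrt K$ and Lemma 4. □

We next pass from the sample to the distribution.

LEMMA 7. *With probability at least $1-2^{-d}$, both of the following hold.*

*(a) Every $\theta\in\Theta$ with $\|\theta\|^2\le K$ satisfies*
$$\mathbb E_D\big(\min\{G_\theta,\tau\}-\sigma\big)_+\le\Gamma:=3+4\sqrt{K(\tau+2)/m}+4\sqrt{K\ln K}+m\ln K .$$

*(b) Every unit vector $u$ satisfies $\mathbb E_W\langle u,x\rangle^{2r}\le\mathbb E_D\langle u,x\rangle^{2r}+1$.*

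PROOF. Repeat the rounding often enough that all executions of step 3 succeed with probability at least $1-2^{-d-2}$.

(a) Let $h=(\min\{G_\theta,\tau\}-\sigma)_+$. It takes values in $[0,\tau+\ln4]$ and is at most $\ln4$ on $A$. By Lemma 6, its average over $S$ is at most $\Gamma-1$.

The function $h$ is specified by $N=\zeta^{-O(1)}$ real parameters. The predicate $h(x)\ge\ell$ can be decided with $N$ arithmetic operations and comparisons. Here $N$ does not depend on $n$, because there are at most $1/\zeta$ restarts. By Goldberg and Jerrum [9], a family of sets with such a description has VC dimension $O(N^2)$.

For $c$ large enough, the VC theorem shows that, with probability at least $1-2^{-d-2}$, the mass and the $D$-probability of every such set differ by at most $1/(\tau+2)$. Integrating over $\ell$ proves (a).

(b) Apply Hoeffding's inequality to each entry of the tensor $x^{\otimes2r}\mathbf 1[|x|\le R_0]$. With probability at least $1-2^{-d-2}$, all the sample averages are within $d^{-r}$ of their expectations. The claim follows because $\|u\|_1^{2r}\le d^r$ and $W\subseteq\{|x|\le R_0\}$. □

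**Choice of parameters.** All three theorems use the same scheme. Given a profile bound $L'$, an accuracy $\delta$ and a number $M\in[1,k]$, take $a,T,C_0$ from Lemma 3 applied to $L'$ and $\delta$. For an integer $\Lambda\ge2a$, set
$$r=a\Lambda,\qquad\tau=L'k,\qquad K=5C_0Mk,\qquad m=\lceil(Mk^2)^{1/3}\rceil .\tag{7}$$
Since $M\le k$, we have $\sqrt{Mk}\le(Mk^2)^{1/3}$. Thus $\Gamma\le C(Mk^2)^{1/3}\ln k$, where $C$ depends only on $L'$ and $\delta$.

LEMMA 8. *Assume (7) and the event of Lemma 7. Let $f(x)=\sum_ig_i(z_i)$, where $z_i=\langle u_i,x\rangle$ for at most $k$ orthonormal vectors $u_i$, and the $g_i$ are $L'$-profiles. If $\sum_i\mathbb E_W(z_i/\Lambda)^{2r}\le4Mk$, then*
$$\mathbb E_D\Big(f-\sum_i(1+z_i^2)\big(\delta+C_0\,\omega(z_i)\big)-\sigma\Big)_+\le\Gamma .$$

PROOF. Apply Lemma 3 to each $g_i$, and combine the results into $\theta$ by Lemma 2. Then
$$\|\theta\|^2\le C_0\sum_i\big(1+\mathbb E_W\,\omega(z_i)\big)\le K .$$
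Since $f\le\tau$, both $G_\theta$ and $\tau$ are at least $f-\sum_i(1+z_i^2)(\delta+C_0\omega(z_i))$. Now apply Lemma 7(a). □

We can now prove the main result.

THEOREM 1. *For $L\ge2$ and $0<\varepsilon<1$ there are $q=(L/\varepsilon)^{O(1)}$ and $C=C(L,\varepsilon)$ with the following property. Given $k$, a number $M\in[1,k]$ and samples from $D$, ORIENT computes a score $\sigma$ in time $d^{(L/\varepsilon)^{O(1)}}$. With probability at least $1-2^{-d}$, the following hold for every oriented cluster $B$ with parameters $k,L$ and $\mu_q(B)\le M$, and for every $\alpha\in(0,1)$. Here*
$$\Delta=\varepsilon k+\frac{C(Mk^2)^{1/3}\ln k}{\alpha}.$$

*(a) The region $R=\{\sigma\ge\ln(1/\gamma(B))-\Delta\}$ satisfies $D(B\setminus R)\le\alpha$ and $\gamma(R)\le e^\Delta\gamma(B)$.*

*(b) If $B$ has $k=d$ axes, the region $R'=\{\sigma+\ln\phi\ge\ln(1/\operatorname{vol}B)-\Delta\}$ satisfies $D(B\setminus R')\le\alpha$ and $\operatorname{vol}R'\le e^\Delta\operatorname{vol}B$.*

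*In particular, $\Delta=\varepsilon k+o(k)$ when $L,\varepsilon,\alpha$ are fixed and $M\le k^{1-\Omega(1)}$.*

PROOF. Use (7) with $\delta=\varepsilon/(L^2+2)$, $L'=3L^2/\delta$ and $\Lambda=2a$. Let $q=2r$. The bounds on $\gamma(R)$ and $\operatorname{vol}R'$ follow from (1).

For (a), take
$$g_i(z)=\ln\frac1{\gamma_1(I_i)}-\delta-\frac L\delta\operatorname{dist}(z,I_i).$$
Since $\phi_1\le1/2$ and $\gamma_1(I_i)\ge1/L$, we have $\mathbb Ee^{g_i(\xi)}\le e^{-\delta}(1+\delta)\le1$. So $g_i$ is an $L'$-profile. By Lemma 7(b),
$$\sum_i\mathbb E_W(z_i/\Lambda)^{2r}\le(M+1)k,\tag{8}$$
and Lemma 8 applies.

For $x\in B$ we have $f(x)\ge\ln(1/\gamma(B))-\delta k$. Also $|z_i|\le L\le\Lambda$, so $\omega(z_i)=0$. Hence
$$\mathbb E_D\Big[\mathbf 1_B\cdot\big(\ln(1/\gamma(B))-\varepsilon k-\sigma\big)_+\Big]\le\Gamma .$$
Markov's inequality gives $D(B\setminus R)\le\alpha$.

For (b), let $\bar z$ be the point of $I_i$ nearest to $z$, and take
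$$g_i(z)=\ln\frac1{|I_i|\,\phi_1(\bar z)}-\delta-\frac{3L}\delta|z-\bar z| .$$
We have $\phi_1(z)/\phi_1(\bar z)\le e^{L|z-\bar z|}$ and $|I_i|\ge1/L$. Again $\mathbb Ee^{g_i(\xi)}\le e^{-\delta}(1+\delta)\le1$, and $g_i$ is an $L'$-profile. On $B$ we now have $f=\ln(1/\operatorname{vol}B)-\ln\phi-\delta d$, and the same argument applies.

The sample size, the number of restarts and $\dim\Theta$ are all $\zeta^{-O(1)}$. So are the running time and the cost of evaluating $\sigma$. For the present parameters this is $d^{(L/\varepsilon)^{O(1)}}$. □

The regions in each part are nested, so a user need not know $B$. The level can be chosen from a budget on measure, or from the coverage observed on fresh samples.

REMARK 1. *Part (a) extends to slabs that are not orthogonal. Suppose the unit normals satisfy $\sum_ic_iu_iu_i^{\top}\preceq I$, with $c_i\ge0$ and $\sum_ic_i\le k$. In Lemma 2, use $\theta_j=\sum_ic_ip_{i,j}u_i$. By Cauchy–Schwarz, $|\theta_j|^2\le\sum_ic_ip_{i,j}^2$. Hence $G_\theta\ge\sum_ic_iG_{p_i}$ and $H_x(\theta,\theta)\le\sum_ic_iH_{z_i}(p_i,p_i)$. The proof then goes through with all sums over $i$ weighted by $c_i$, including the one in $\mu_q$. The measure $\gamma(B)$ is replaced by its Brascamp–Lieb upper bound $\prod_i\gamma_1(I_i)^{c_i}$; compare [12].*

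### 4.2 Removing the moment bound

The moment bound was used only in (8). At a higher degree, the algorithm can enforce such a bound by itself. In step 2 it finds a polynomial $P$ of degree at most $r$ with $\mathbb E_\gamma P^2=1$ that maximizes $\mathbb E_WP^2$ within a factor $2$. This is an eigenvalue problem. It then tests
$$s'=Q/11-r,\qquad\text{where }Q=r|P|^{2/r}.$$
The level sets of $s'$ have the form $\{P^2\ge\text{const}\}$, so Lemma 7 remains valid.

LEMMA 9. *The function $s'$ is a score. If it passes TEST, then every unit vector $u$ satisfies*
$$\mathbb E_W\langle u,x\rangle^{2r}\le2\big(11(\tau+2r+1)\big)^r .$$

PROOF. Gaussian hypercontractivity [15] states that $\|P\|_{L^p(\gamma)}\le(p-1)^{r/2}\|P\|_{L^2(\gamma)}$ for $p\ge2$. Hence $\mathbb E_\gamma Q^j\le(2j)^j$ for $j\ge r$. By Jensen's inequality, $\mathbb E_\gamma Q^j\le r^j$ for $j\le r$. Therefore
$$\mathbb E_\gamma e^{Q/11}\le e^{r/11}+\sum_{j\ge1}(2e/11)^j\le e^{r/11}+1\le e^r,$$
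and $s'$ is a score.

The normalized Hermite polynomial of degree $j$ is at most $(|y|+\sqrt j)^j$ in absolute value at $y$. Expanding $P$ in the Hermite basis gives $P^2\le(d+1)^r(R_0+r)^{2r}$ on $W$. Thus $(s'_+)^r\le Q^r\le1/\zeta$ on $W$.

Lemma 5 now gives $\mathbb E_W(s'_+)^r\le(\tau+r+1)^r$. By Minkowski's inequality, $\mathbb E_WQ^r\le(11(\tau+2r+1))^r$. Finally, $\mathbb E_\gamma\langle u,x\rangle^{2r}=(2r-1)!!\le r^r$. By the choice of $P$,
$$\mathbb E_W\langle u,x\rangle^{2r}\le2r^r\,\mathbb E_WP^2=2\,\mathbb E_WQ^r.\qquad\square$$

THEOREM 2. *Let $D$ be any distribution on $\mathbb R^d$. ORIENT with step 2 computes a score in time $d^{(L/\varepsilon)^{O(1)}\sqrt k}$. With probability at least $1-2^{-d}$, conclusions (a) and (b) of Theorem 1 hold for every oriented cluster with parameters $k,L$ and every $\alpha\in(0,1)$, with*
$$\Delta=\varepsilon k+C(L,\varepsilon)\,k^{2/3}(\ln k)/\alpha .$$

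PROOF. Take $\delta$ and $L'$ as in Theorem 1. Use (7) with $M=1$ and $\Lambda=44a+\lceil5\sqrt{\tau+1}\,\rceil$. Then $\Lambda^2/2\ge22r$ and $\Lambda^2/2\ge11(\tau+1)$.

By Lemma 9, the final set $W$ satisfies $\mathbb E_W(\langle u,x\rangle/\Lambda)^{2r}\le2$ for every unit vector $u$. This replaces (8), and the rest of the proof is unchanged. The time bound holds because $r=(L/\varepsilon)^{O(1)}\sqrt k$. □

## 5. INDEPENDENT COMPONENTS WITHOUT A GENERATIVE ASSUMPTION

Let $f(x)=\sum_ig_i(\langle u_i,x\rangle)$, with at most $k$ orthonormal axes and $L$-profiles $g_i$ satisfying $\mathbb Ee^{g_i(\xi)}=1$. Then $e^f\phi$ is the density of a vector whose coordinates in some orthonormal basis are independent. For $k=d$ this is an independent component model with orthogonal mixing matrix and source densities $e^{g_i}\phi_1$. Maximizing its likelihood is a nonconvex problem over rotations.

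We call the model *admissible* for $D$ if
$$\frac1k\sum_i\mathbb E_D\exp\big(\langle u_i,x\rangle^2/L^2\big)\le2 .$$
This condition restricts only the tails of one-dimensional marginals. The coordinates of the data may depend on one another in any way.

THEOREM 3. *Given $k,L,\varepsilon$ and samples from $D$, ORIENT computes a score $\sigma$ in time $d^{(L/\varepsilon)^{O(1)}}$. With probability at least $1-2^{-d}$, every admissible model satisfies*
$$\mathbb E_D(f-\sigma)_+\le\varepsilon k+C(L,\varepsilon)\,k^{2/3}\ln k .$$
*Consequently, the sub-probability density $\hat p=e^\sigma\phi$ satisfies*
$$\mathbb E_D\ln(p/\hat p)\le N\big(\varepsilon k+C(L,\varepsilon)\,k^{2/3}\ln k\big)$$
*for every mixture $p$ of $N$ admissible models, each with its own axes and sources.*

PROOF. Use (7) with $L'=L$, $\delta=\varepsilon/(L^2+3)$ and $M=1$. Since $r=a\Lambda$, we have $\omega(z)\le e^{2a|z|}\mathbf 1[|z|>\Lambda]$. Both $a$ and $\ln C_0$ are $(L/\varepsilon)^{O(1)}$. We can therefore choose $\Lambda=(L/\varepsilon)^{O(1)}$, with $\Lambda\ge 2a$, so that
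$$C_0(1+z^2)\,\omega(z)\le\delta\,e^{z^2/L^2}\qquad\text{for all }z.\tag{9}$$

For an admissible model, (9) gives $\sum_i\mathbb E_D\,\omega(z_i)\le2k$. Since $(z/\Lambda)^{2r}\le1+\omega(z)$, Lemma 7(b) gives $\sum_i\mathbb E_W(z_i/\Lambda)^{2r}\le4k$. So Lemma 8 applies.

Admissibility and the inequality $y\le e^y/2$ give $\sum_i\mathbb E_Dz_i^2\le L^2k$. Together with (9), this yields
$$\mathbb E_D\sum_i(1+z_i^2)\big(\delta+C_0\,\omega(z_i)\big)\le\delta(1+L^2)k+2\delta k=\varepsilon k .$$
The first claim follows from Lemma 8. For a mixture with components $e^{f_j}\phi$, we have
$$\ln(p/\hat p)\le\max_j(f_j-\sigma)\le\sum_j(f_j-\sigma)_+,$$
which gives the second claim. □

For fixed $N$, running the algorithm with $\varepsilon/N$ in place of $\varepsilon$ gives excess log-loss at most $\varepsilon d+o(d)$ in polynomial time.

## 6. CONCLUSIONS

Arbitrarily oriented projective clusters, with slab positions and widths in a fixed range, can be covered at a cost of a factor $1+\varepsilon$ in measure per bounded direction, as the number of such directions grows. No model for the points inside the cluster is needed, and the orientation never has to be found. The running time is polynomial under a moment bound along the axes and $d^{O(\sqrt k)}$ for arbitrary data.

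We have not proved that polynomial time is possible without the moment bound. We also do not know whether the factor $e^{\varepsilon k}$ can be removed, or whether non-orthogonal slabs can be matched beyond their Brascamp–Lieb bound.
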